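\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\diver}{\textup{div}}
\newcommand{\poly}{\textup{poly}}
\newcommand{\In}{\textup{In}}
\newcommand{\Out}{\textup{Out}}
\newcommand{\fplus}{\textsc{Fair$^{+}$ Max-Min}}
\newcommand{\feq}{\textsc{Fair$^{=}$ Max-Min}}
\newcommand{\fgmm}{\textsc{Fair-GMM}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{The Query Cost of Overlapping Groups\\ in Fair Max-Min Diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair Max-Min diversification selects elements of an $n$-point metric space that are far apart and meet a quota for each of $m$ groups. We study how many distances an algorithm must evaluate when the groups overlap. Let $k$ be the sum of the quotas. For exact quotas, the \fgmm\ algorithm of Moumoulidou, McGregor, and Meliou extends to overlapping groups with ratio $\frac15$. We prove that this ratio is optimal in time $\poly(k)\,n+f(k)$, for every function $f$. Three demographic attributes already make it optimal in time $O(kn)+f(k)$.

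For lower quotas, the cost depends on the size of the output. Suppose that all quotas are $1$, some optimal solution has at most seven elements, and the algorithm may return $r$ elements, where $8\le r\le m$. For $\alpha\ge20$, ratio $1/\alpha$ then costs between $2^{\Omega(m/(\alpha r^2))}$ and $2^{O(m\log m/(\alpha r^2))}$ evaluations per element, in the worst case over $n$ and up to factors polynomial in $m$. With no limit on the output size, $O(mk)$ evaluations per element give ratio $\frac13$. The lower bounds are unconditional and allow randomization. The algorithms are deterministic but use exhaustive search.
\end{abstract}

\section{Introduction}

A summary of a large dataset should be short, its items should differ from one another, and it should represent the demographic groups in the data. Moumoulidou, McGregor, and Meliou~\cite{MMM} formalized this task as \emph{fair Max-Min diversification}: meet a quota for every group, and maximize the smallest distance between two selected items. Since the dataset is much larger than the summary, they aimed for running times linear in the number $n$ of items. For disjoint groups with quotas summing to $k$, their \fgmm\ algorithm is a $\frac15$-approximation that takes $O(kn)$ time, followed by a search whose cost does not depend on $n$.

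Demographic groups usually overlap, because each individual has a gender, an age bracket, a region, and so on. For $m$ overlapping groups, the same paper relaxes the quotas to lower bounds and leaves the size of the output free. It obtains ratio $1/(3\binom{m}{\lfloor m/2\rfloor}-1)$ in polynomial time for fixed $m$. Leaving the size free is a substantial concession. A panel of seven people may represent all $m$ groups, while an algorithm is allowed to recruit a different person for each group.

\head{Our focus.}
We ask how far these guarantees can be improved for overlapping groups without giving up scalability. We count \emph{distance queries} in a general metric space. Their number bounds the running time from below, and it can be analyzed without complexity assumptions.

We find two barriers. First, if the output must stay small, \emph{beating $\frac15$ requires a number of queries per element that is exponential in $m$}, however large $n$ is. Second, even a constant ratio may be out of reach if we allow only $\poly(k)\,n$ queries and no additive term. For unit quotas and a seven-element optimum, obtaining ratio $1/\alpha$ with $r$ elements within this budget requires
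\[
\alpha r^2=\Omega(m/\log m).
\]
Conversely, $\alpha r^2\ge m$ suffices whenever $\alpha\ge20$ and $r\ge8$. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
& $\poly(k)\,n+f(k)$ queries & $\poly(k)\,n$ queries\\
\midrule
lower quotas, any output size & $1/3$ & $1/3$\\
lower quotas, at most $r\ge7$ elements & $1/5$ if $r=o(\sqrt{m/\log m})$ & $\widetilde\Theta(r^2/m)$ if $r\le\sqrt m$\\
exact quotas & $1/5$ & $\Theta(\log m/m)$\\
\bottomrule
\end{tabular}
\caption{Optimal ratios for overlapping groups with unit quotas, so that $k=m$. The middle row assumes an optimal solution with at most seven elements, and $\widetilde\Theta$ hides a factor of $\log m$.}
\label{tab}
\end{table}

\subsection*{Contrast with prior work and related problems}

\head{Algorithms.}
For disjoint groups, Addanki et al.~\cite{AMMM} improved the polynomial-time ratio $\frac1{3m-1}$ of~\cite{MMM} to $\frac1{m+1}$. Mestre, Trinh, and Wirth~\cite{MTW} obtain $\frac14$ in time $2^{O(k)}\poly(n)$. Ansari et al.~\cite{Ansari} obtain $\frac14$ in polynomial time for fixed $m$, and $\frac12$ for $m=2$. Closest to our setting, Mahabadi, Narayanan, and Sivashankar~\cite{MNS} allow overlapping groups, lower and upper quotas, and a prescribed output size. They obtain $\frac16$ in time $2^{2^{O(m^2)}}\poly(n)$. Our hard instances are also instances of their problem.

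\head{Lower bounds.}
It is NP-hard to beat $\frac12$, even without fairness~\cite{RRT} or with approximate fairness~\cite{AMMM}. The ball LP of~\cite{AMMM} has integrality gap $4$~\cite{MTW}. These results do not rule out improving the ratio of \fgmm\ at the same cost per element. We are not aware of an earlier query lower bound for this problem that grows exponentially with the number of groups.

\head{Spanners and cover-free families.}
We build on two classical ideas. Deleting an edge that lies on no short cycle moves its endpoints far apart, which is the basis of lower bounds for spanners~\cite{PS,ADDJS}. In a cover-free family~\cite{KS,EFF}, no set is contained in the union of $r$ others. Our construction uses few groups to force every small, diverse, fair set to contain the endpoints of an edge of an exponentially large graph with few short cycles. Our algorithms adapt the corresponding extremal arguments: the greedy spanner~\cite{ADDJS} and the upper bounds on cover-free families~\cite{Rus,Fur}.

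\head{Outline of contributions.}
\begin{itemize}
\item We reduce query lower bounds to the task of encoding a graph by quotas (Section~\ref{sec:hide}).
\item We prove the two barriers above (Section~\ref{sec:many}). We also show that, with three attributes and exact quotas, beating $\frac15$ takes $\Omega(k^{3/2}n)$ queries for infinitely many $k$ (Section~\ref{sec:few}).
\item We give algorithms that match every entry of Table~\ref{tab}. They also match the trade-off between ratio, output size, and queries, up to a factor of $\log m$ in the exponent and a $\poly(m)$ factor outside it (Section~\ref{sec:algs}).
\end{itemize}

\section{Overlapping Groups: Background and Definitions}

\head{Problem definition.}
The universe $\cU$ has $n$ elements and is the union of groups $\cU_1,\dots,\cU_m$. Group $i$ has an integer quota $1\le k_i\le|\cU_i|$. We write $k=\sum_i k_i$, so $m\le k$. The \emph{type} of an element is the set of groups that contain it. For a metric $d$, let $\diver(S)$ be the smallest distance between distinct elements of $S$, with $\diver(S)=\infty$ if $|S|\le1$. We write $d(u,S)=\min_{v\in S}d(u,v)$, with $d(u,\emptyset)=\infty$.

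A set $S$ is \emph{fair} if $|S\cap\cU_i|\ge k_i$ for all $i$, and \emph{exactly fair} if equality holds for all $i$. The problem \fplus\ of~\cite{MMM} maximizes $\diver$ over fair sets. The problem \feq\ maximizes it over exactly fair sets. We denote the optimum by $\ell^*$, and the optimum over solutions with at most $s$ elements by $\ell^*_s$. We always assume that the solutions in question exist. In both problems $\ell^*=\ell^*_k$, because it suffices to keep $k_i$ elements of each group $i$.

\head{Query model.}
An algorithm receives the groups and quotas for free, and learns $d$ by querying pairs of elements. Its cost is its worst-case number of queries. A randomized algorithm must meet its guarantee with probability at least $\frac12$ on each instance.

\head{GMM and \fgmm.}
GMM~\cite{RRT} repeatedly selects the element farthest from those already selected. We use the following guarantee from the analysis of \fgmm.

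\begin{lemma}[{\cite[Section 3.3]{MMM}}]\label{lem:core}
Partition $\cU$ into classes. Run GMM on each class until it has selected $s$ elements or exhausted the class, and let $Z$ be the union of the selections. This takes $O(sn)$ time. For every set $O$ with $|O|\le s$, some $O'\subseteq Z$ has the same number of elements as $O$ in every class and satisfies $\diver(O')\ge\diver(O)/5$.
\end{lemma}

\section{Limits of Approximating Diversity}

\subsection{Hiding a Diverse Solution}\label{sec:hide}

\head{Construction and intuition.}
We start from a graph metric in which every small fair set contains two adjacent elements. We then secretly separate one pair. If the graph offers no short detour, this creates a solution of high diversity. Any single query notices only a few of the possible changes.

\begin{definition}\label{def:enc}
Let $H$ be a bipartite graph with sides $X$ and $Y$. An \emph{$r$-encoding of $H$ with block size $t$} is a universe with groups and quotas of the following form. It contains disjoint \emph{blocks} $B_x$ of $t$ elements, one for each vertex $x$ of $H$. The other elements are \emph{auxiliary} and are partitioned into \emph{bundles}. Call a set \emph{clean} if it has at most one element of each bundle. We require:
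\begin{enumerate}
\item[(E1)] For every edge $xy$ and all $u\in B_x$, $v\in B_y$, adding auxiliary elements to $\{u,v\}$ yields a clean, exactly fair set $O_{uv}$.
\item[(E2)] Every clean fair set with at most $r$ elements meets both $B_x$ and $B_y$ for some edge $xy$.
\end{enumerate}
\end{definition}

For an integer $L\ge3$, call an edge \emph{$L$-good} if it lies on no cycle of length at most $L$.

\begin{lemma}\label{lem:hide}
Consider an $r$-encoding with block size $t$ of a graph that has $e\ge1$ edges that are $L$-good. Assume $t=1$ or $L\le5$. There is a family of metrics on its universe with these properties.
\begin{enumerate}
\item In each metric, some set $O_{uv}$ is optimal and has diversity $L$.
\item An algorithm that, on each metric, returns a fair set of at most $r$ elements and diversity greater than $1$ with probability at least $\frac12$ needs at least $te/(4L)-1$ queries.
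\end{enumerate}
\end{lemma}

\begin{proof}
Define a graph $G$ on the universe. Join all of $B_x$ to all of $B_y$ for every edge $xy$ of $H$, and make each bundle a clique. Let $d_0$ be the shortest-path metric of $G$, truncated at $L$.

A \emph{secret} is a pair $(u,v)\in B_x\times B_y$, where $x\in X$ and $xy$ is $L$-good. There are $t^2e$ secrets. Obtain $G_{uv}$ from $G$ by deleting the edges between $u$ and $B_y$ and those between $v$ and $B_x$. Let $d_{uv}$ be its shortest-path metric, truncated at $L$. These metrics form our family.

We claim that $d_{uv}(u,v)=L$. A path from $u$ to $v$ in $G_{uv}$ projects to a walk from $x$ to $y$ in $H$. If the walk avoids $xy$, its length is at least $L$, because $xy$ is $L$-good. Otherwise the path uses an edge between $B_x\setminus\{u\}$ and $B_y\setminus\{v\}$, which requires $t>1$. Neither endpoint of that edge is equal or adjacent to $u$ or $v$. The path therefore has length at least $2+1+2=5\ge L$. This proves the claim. The auxiliary elements of $O_{uv}$ lie in different bundles, and each bundle is a connected component. Hence $\diver(O_{uv})=L$. Every fair set has at least two elements by (E2), so $O_{uv}$ is optimal.

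Next, fix elements $a,a'$. We claim that $d_{uv}(a,a')\ne d_0(a,a')$ for at most $2tL$ secrets. Deleting edges cannot decrease a distance, so nothing changes if $d_0(a,a')=L$. Otherwise fix a shortest path in $G$. It has fewer than $L$ edges, and the distance changes only if one of them is deleted. An edge between $u'\in B_x$ and $v'\in B_y$ is deleted only by the at most $2t-1$ secrets in $B_x\times B_y$ with $u=u'$ or $v=v'$. Edges inside bundles are never deleted. The claim follows.

Now take an algorithm with cost $Q$ on the family. Fix its random choices, and run it on $d_0$, stopping it if it attempts more than $Q$ queries. List the queried pairs. If it returns a fair set of at most $r$ elements, that set contains an edge of $G$, either inside a bundle or by (E2). Add this pair to the list. If $d_{uv}$ agrees with $d_0$ on the whole list, then the run on $d_{uv}$ is identical and fails. Thus the algorithm succeeds for at most $2tL(Q+1)$ secrets. Averaging over its random choices gives $2tL(Q+1)\ge t^2e/2$.
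\end{proof}

\subsection{Hard Instances: Small Solutions, Many Groups}\label{sec:many}

\head{Construction and intuition.}
We need a graph of exponential degree with few short cycles, in which a few quotas can test adjacency. We label the vertices by ternary strings and join two vertices if their labels differ in every coordinate. In one coordinate, this says that the two symbols and one further symbol cover $\{0,1,2\}$, a condition that three groups express. Random labels make short cycles rare.

\begin{lemma}\label{lem:graph}
Let $b\ge1$ and $L\ge3$ be integers with $\Delta:=(4/3)^{b/L}\ge2$. Let $X,Y$ be disjoint sets of size $N=\lfloor\Delta(3/2)^b\rfloor$. There are labels $\sigma_x\in\{0,1,2\}^b$, for $x\in X\cup Y$, such that the graph joining $x\in X$ to $y\in Y$ when $\sigma_x$ and $\sigma_y$ differ in every coordinate has at least $N\Delta/4$ edges that are $L$-good. Moreover, $(3/2)^b\le N\le2^b$.
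\end{lemma}

\begin{proof}
The bounds on $N$ follow from $2\le\Delta\le(4/3)^b$. Put $D=N(2/3)^b$, so that $\Delta/2\le D\le\Delta$. Choose the labels independently and uniformly. The expected number of edges is $ND=D^2(3/2)^b$.

A cycle of even length $j\ge4$ has $2^j+2\le\frac98\,2^j$ proper $3$-colorings. Hence $j$ given distinct vertices, alternating between the sides, form a cycle in the given order with probability at most $(2/3)^{jb}(9/8)^b$. An edge together with a $j$-cycle through it determines such a sequence, starting with that edge at its endpoint in $X$. There are at most $N^j$ sequences. So the expected number of edges that are not $L$-good is at most
\[
\Big(\frac98\Big)^b\sum_{4\le j\le L}D^j
\le \Big(\frac98\Big)^bD^2\cdot2\Delta^{L-2}
\le \frac12\Big(\frac98\Big)^b\Big(\frac43\Big)^bD^2
=\frac{ND}2 .
\]
Some choice of labels therefore gives at least $ND/2\ge N\Delta/4$ good edges.
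\end{proof}

With lower quotas, an algorithm could try to replace one endpoint of an edge by several other elements. The standard random construction of cover-free families prevents this.

\begin{lemma}\label{lem:code}
Let $r\ge2$, $2\le N\le2^b$, and $h=3(r+1)b$. There are $N$ words in $[r]^h$ such that, for each word and any at most $r$ others, in some position the word differs from all of these others.
\end{lemma}

\begin{proof}
Choose the words independently and uniformly. For a fixed word and at most $r$ others, a position works with probability at least $(1-1/r)^r\ge\frac14$. By a union bound, the construction fails with probability at most $N^{r+1}(3/4)^h\le(27/32)^{(r+1)b}<1$.
\end{proof}

\begin{lemma}\label{lem:enc}
Let $r\ge7$, $t\ge1$, and let $b$ be a multiple of $3$. For all $m\ge7r^2b$ and $n\ge7tN$, the graph of Lemma~\ref{lem:graph} has an $r$-encoding with block size $t$, $n$ elements, $m$ groups, and unit quotas. In it, every exactly fair set has seven elements.
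\end{lemma}

\begin{proof}
Assign the words of Lemma~\ref{lem:code} bijectively to $X$, and again to $Y$. Write $w_x$ for the word of vertex $x$. Split $[b]$ into three parts of size $b/3$. There are five bundles:
\begin{itemize}
\item one with a \emph{name} $\hat x$ for each $x\in X$, and one with a name $\hat y$ for each $y\in Y$;
\item for each of the three parts $I$, one with a \emph{filler} for each string $z\in\{0,1,2\}^I$.
\end{itemize}
There are three kinds of groups, all with quota $1$.
\begin{itemize}
\item \emph{Role groups.} These are $\bigcup_{x\in X}B_x$, $\bigcup_{y\in Y}B_y$, and the five bundles.
\item \emph{Label groups.} For $i\in[b]$ and $a\in\{0,1,2\}$, the group $(i,a)$ contains the names of the vertices whose label has symbol $a$ in coordinate $i$. It also contains the fillers $z$ of the part containing $i$ that have $z(i)=a$.
\item \emph{Code groups.} For $j\in[h]$ and $a\in[r]$, the group $(X,j,a)$ contains, for each $x\in X$, the block $B_x$ if $w_x(j)=a$ and the name $\hat x$ otherwise. The groups $(Y,j,a)$ are defined in the same way.
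\end{itemize}
The role groups partition the universe, so every exactly fair set has seven elements.

For (E1), take $u,v,\hat x,\hat y$, and the three fillers that supply the symbol missing from $\{\sigma_x(i),\sigma_y(i)\}$ in every coordinate $i$. This set is clean and meets each group exactly once.

For (E2), let $S$ be clean and fair with $|S|\le r$. It has exactly one element of each bundle. Let $\hat x,\hat y$ be its names. For each $i$, the three label groups $(i,\cdot)$ must be met by $\hat x$, $\hat y$, and one filler, each of which belongs to exactly one of them. Hence $\sigma_x(i)\ne\sigma_y(i)$ for all $i$, and $xy$ is an edge.

For each $j$, the group $(X,j,w_x(j))$ does not contain $\hat x$. So $S$ meets a block $B_{x'}$ with $x'\in X$ and $w_{x'}(j)=w_x(j)$. As $S$ meets at most $r$ blocks, Lemma~\ref{lem:code} implies that it meets $B_x$ itself. Likewise it meets $B_y$.

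We have used $7+3b+6r(r+1)b\le7r^2b$ groups, since $r\ge7$ and $b\ge3$. We have used $2tN+2N+3\cdot3^{b/3}\le7tN$ elements, since $3^{1/3}<3/2$. To reach $n$ and $m$, add copies of a filler to its bundle and then repeat a group. Neither change affects the argument.
\end{proof}

\head{Final lower bounds.}
The next two theorems concern \fplus\ instances with $m$ groups, unit quotas, and an optimal solution of seven elements. They apply to randomized algorithms that return at most $r$ elements. With $r=7$, they also apply to all randomized algorithms for \feq.

\begin{theorem}\label{thm:five}
Let $r\ge7$ and $m\ge175r^2$. For every $n\ge2^m$, any ratio greater than $\frac15$ requires at least
\[
\frac{n}{1120}\cdot2^{m/(175r^2)}-1
\]
distance queries.
\end{theorem}

\begin{theorem}\label{thm:trade}
Let $r\ge7$ and $\alpha\ge2$ be integers, and let $m\ge35r^2(\alpha+1)$. For some $n\le2^m$, ratio $1/\alpha$ requires at least
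\[
\frac{n}{112(\alpha+1)}\cdot2^{m/(35r^2(\alpha+1))}-1
\]
distance queries.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:five} and~\ref{thm:trade}]
Take $L=5$ for the first theorem and $L=\alpha+1$ for the second. In both cases $m\ge35r^2L$, and an optimum of $L$ forces the algorithm to return diversity greater than $1$. Let $b=3\lfloor m/(21r^2)\rfloor$. Then $7r^2b\le m$ and $b\ge m/(14r^2)$. Since $\log_2(4/3)>0.4$,
\[
\Delta=(4/3)^{b/L}\ge2^{m/(35r^2L)}\ge2 .
\]
Also $7N\le7\cdot2^b\le2^m$. Lemmas~\ref{lem:hide}, \ref{lem:graph}, and~\ref{lem:enc} give the bound $tN\Delta/(16L)-1$. For Theorem~\ref{thm:five}, take $t=\lfloor n/(7N)\rfloor\ge n/(14N)$. For Theorem~\ref{thm:trade}, take $t=1$ and $n=7N$.
\end{proof}

\begin{corollary}\label{cor}
The following hold on the instances above, for $r\ge7$.
\begin{enumerate}
\item If $r=o(\sqrt{m/\log m})$, no algorithm with $\poly(k)\,n+f(k)$ queries has ratio greater than $\frac15$, for any $f$. In particular, this holds for \feq.
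\item An algorithm with $\poly(k)\,n$ queries and ratio $1/\alpha$ has $\alpha r^2=\Omega(m/\log m)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Here $k=m$. For the first claim, choose $m$ so large that the coefficient of $n$ in Theorem~\ref{thm:five} exceeds the polynomial, and let $n\to\infty$. For the second, round $\alpha$ up to an integer that is at least $2$. Either $m<35r^2(\alpha+1)$, or Theorem~\ref{thm:trade} gives $2^{m/(35r^2(\alpha+1))}\le\poly(m)$. Both cases imply the claim.
\end{proof}

\subsection{Hard Instances: Three Attributes}\label{sec:few}

In the preceding instances, an element belongs to many groups. We now show that three groups per element suffice to make $\frac15$ optimal at the $O(kn)$ cost of \fgmm. An instance has \emph{$c$ attributes} if its groups form $c$ partitions of the universe.

\begin{theorem}\label{thm:attr}
Fix $c\ge3$. For infinitely many $k$, and all $n$ that are large enough in terms of $k$, every randomized algorithm with ratio greater than $\frac15$ for \feq\ with $c$ attributes needs $\Omega(k^{c/2}n)$ distance queries.
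\end{theorem}

\begin{proof}
\emph{The graph.} We use the standard $4$-cycle-free graph defined by a parabola. Let $q=9^h$ for an integer $h\ge1$, and let $A=\mathbb F_3^{2h}$. Identify the additive group $A^c$ with $\mathbb K^2$, where $\mathbb K$ is the field with $q^{c/2}$ elements. Put $W=\{(a,a^2):a\in\mathbb K\}$. Let $X,Y$ be copies of $A^c$, and join $x$ to $y$ if $x+y\in W$.

Suppose $x\ne x'$ have a common neighbor $y$, with $x+y=(a,a^2)$ and $x'+y=(a',a'^2)$. Then $x-x'$ determines $a-a'\ne0$ and $a+a'$. The characteristic is odd, so it determines $a$, and hence $y$. Thus the graph has no $4$-cycle, and all its $q^{3c/2}$ edges are $5$-good.

\emph{The groups.} Index coordinates and attributes by $j\in\mathbb Z_c$. For each letter $\lambda\in\{\mathsf x,\mathsf y,\mathsf w\}$, each $j$, and each $a\in A$, create groups $\In(\lambda,j,a)$ and $\Out(\lambda,j,a)$ with quota $1$. The elements and their memberships are as follows.
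\begin{center}\small
\begin{tabular}{ll}
\toprule
element & groups\\
\midrule
member of $B_x$, $x\in X$ & $\In(\mathsf x,j,x_j)$ for all $j$\\
member of $B_y$, $y\in Y$ & $\In(\mathsf y,j,y_j)$ for all $j$\\
witness $w\in W$ & $\In(\mathsf w,j,w_j)$ for all $j$\\
adder $(j,a,a')$, with $a,a'\in A$ & $\Out(\mathsf x,j,a)$, $\Out(\mathsf y,j,a')$, $\Out(\mathsf w,j,a+a')$\\
filler $(\lambda,j,a)$ & $\In(\lambda,j,a)$, $\Out(\lambda,j,a)$\\
\bottomrule
\end{tabular}
\end{center}
Each auxiliary element is its own bundle. For $\lambda=\mathsf x,\mathsf y,\mathsf w$, respectively, assign the groups $\In(\lambda,j,\cdot)$ to attributes $j,j,j+1$, and the groups $\Out(\lambda,j,\cdot)$ to attributes $j+1,j+2,j$. Each attribute receives $6q$ groups. As $c\ge3$, no element belongs to two groups of the same attribute.

Let $r=3+c+3c(q-1)$. Complete each attribute to a partition by adding a group of all remaining elements, with quota $r-6q$. The quotas of each attribute sum to $r$. Hence every exactly fair set has $r$ elements, and $k=cr=\Theta(q)$.

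\emph{This is an $r$-encoding.} For (E1), take $u,v$, the witness $x+y$, the $c$ adders $(j,x_j,y_j)$, and the $3c(q-1)$ fillers whose groups are not yet met. These $r$ elements meet every $\In$ and $\Out$ group once, so they meet the remaining quotas exactly as well.

For (E2), let $S$ be fair with $|S|\le r$. Since each attribute has total quota $r$, the set $S$ is exactly fair and $|S|=r$. The groups $\In(\lambda,j,a)$ and $\Out(\lambda,j,a)$ have the same fillers, so they contain equally many non-fillers of $S$. Sum this equality over $a$. It follows that $S$ has a common number $z$ of elements from $X$-blocks, of elements from $Y$-blocks, of witnesses, and of adders for each $j$. It also has $q-z$ fillers for each pair $(\lambda,j)$. Therefore
\[
r=(3+c)z+3c(q-z)=3cq-(2c-3)z,
\]
which forces $z=1$. Let $B_x,B_y$ be the blocks met by $S$, and let $w$ be its witness. The same equalities show that its $j$th adder is $(j,x_j,y_j)$ and that $w_j=x_j+y_j$. Hence $xy$ is an edge.

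Finally, take $t=\lfloor n/(4q^c)\rfloor$ and pad the universe to size $n$ with copies of a filler. Lemma~\ref{lem:hide} with $L=5$ gives $tq^{3c/2}/20-1=\Omega(k^{c/2}n)$ queries.
\end{proof}

\section{Matching the Lower Bounds}\label{sec:algs}

All algorithms in this section are deterministic and allow arbitrary quotas. We bound their number of queries, and claim a running time only where we state one.

\subsection{Fair-and-Diverse Selection: No Extra Elements}

\head{Algorithm and intuition.}
Once we know a path of short distances between two elements, we need not try any solution that contains both. As in the greedy spanner~\cite{ADDJS}, the distances that we record then form a graph of large girth.

\begin{lemma}\label{lem:lazy}
Let $\cF$ be a known non-empty family of subsets of $Z$, each of size at most $s$, and let $g\ge1$ be an integer. With $O(s^2|Z|^{1+1/g})$ queries, we can find a member of $\cF$ whose diversity is at least $\frac1{2g-1}\max_{F\in\cF}\diver(F)$.
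\end{lemma}

\begin{proof}
If some member has at most one element, return it. Otherwise start with an empty graph $K$ on $Z$. While some $F\in\cF$ has no two elements joined by a path of at most $2g-1$ edges of $K$, query all pairs in $F$ and add its closest pair to $K$. Return the best set examined, and let $\delta$ be its diversity.

Every edge of $K$ has length at most $\delta$. At termination, every member of $\cF$ therefore has diversity at most $(2g-1)\delta$. No added edge closes a cycle of length at most $2g$. By the Moore bound, a graph on $|Z|$ vertices without such cycles has at most $|Z|^{1+1/g}+|Z|$ edges. Each edge costs at most $s^2$ queries.
\end{proof}

\begin{theorem}\label{thm:same}
Let $s\le k$. For both \fplus\ and \feq, we can find a solution with at most $s$ elements and diversity at least
\begin{enumerate}
\item $\ell^*_s/5$, in time $O(kn)+f(k)$ for some function $f$;
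\item $\ell^*_s/(10g-5)$, with $O(s^32^{m/g}n)$ queries, for any integer $g\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sort the elements by type in time $O(mn)$, and apply Lemma~\ref{lem:core} with the types as classes. Feasibility depends only on the number of elements of each type. So $Z$ contains a solution with at most $s$ elements and diversity at least $\ell^*_s/5$, and $|Z|\le\min(n,s2^m)$. Searching $Z$ exhaustively, as \fgmm\ does, proves the first claim. Lemma~\ref{lem:lazy} proves the second, because $|Z|^{1+1/g}\le ns2^{m/g}$.
\end{proof}

For $m\ge2$, taking $g=\lceil m/\log_2m\rceil$ gives ratio $\Omega(\log m/m)$ with $\poly(k)\,n$ queries. Together with Corollary~\ref{cor}, this establishes the last row of Table~\ref{tab}.

\subsection{Fair-and-Diverse Selection: At Most $r$ Elements}

We now show that the quadratic dependence on $r$ in Theorem~\ref{thm:trade} is correct. Fix integers $1\le s<r\le k$ and $g\ge1$, and put
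\[
\rho=\Big\lfloor\frac r{s+1}\Big\rfloor,\qquad R=(s+1)\rho\le r,\qquad w=\Big\lceil\frac k{\rho^2}\Big\rceil .
\]

\head{Algorithm and intuition.}
We try to replace each element of a small solution by several elements that are easy to keep apart. At most $\rho$ greedy choices leave it with fewer than $k/\rho$ unsatisfied groups. We split these groups into at most $\rho$ parts of size at most $w$, and look for one substitute per part. There are only $m^w$ possible parts. The elements that cannot be replaced in this way therefore lie near few centers, to which we apply Lemma~\ref{lem:lazy}.

\head{Basic algorithm.}
The algorithm receives a target $\gamma>0$. Some elements $u$ are given a \emph{home} $z(u)$ with $d(u,z(u))<2\gamma$. We call these elements \emph{anchored}.
\begin{enumerate}
\item Build sets $C_0,\dots,C_s$ in turn, and let $P$ denote their current union. To build $C_j$, start from the empty set. While possible, add an element $u$ that has $d(u,P)\ge2\gamma$ and belongs to at least $k/\rho$ groups whose quotas $C_j$ does not yet meet. At the end, give every $u$ with $d(u,P)<2\gamma$ a home in $P$.

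\item For each other element $u$ and each $j$, consider the groups of $u$ whose quotas $C_j$ does not meet. There are fewer than $k/\rho$ of them, or $u$ could have been added to $C_j$. Split them into at most $\rho$ non-empty sets of size at most $w$, called the \emph{$j$-parts} of $u$.

\item For each set $T$ of groups, let $V_T$ consist of the elements that have $T$ as a part. Greedily select a set $Z_T\subseteq V_T$ with pairwise distances at least $2\gamma$, stopping when it is maximal or has $R$ elements. If $|Z_T|<R$, give every element of $V_T$ that has no home a home in $Z_T$.

\item Consider all fair sets $F$ with $|F|\le s$ whose anchored elements have distinct homes. Apply Lemma~\ref{lem:lazy} to the family of their sets of homes. Abort if the family is empty or the result has diversity less than $5\gamma$. Otherwise fix a corresponding $F$, and let $A$ be its set of anchored elements.

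\item Choose $j$ such that all elements of $C_j$ are at distance at least $\gamma$ from $A$, and set $S=A\cup C_j$. For each $u\in F\setminus A$ and each $j$-part $T$ of $u$, add to $S$ an element of $Z_T$ at distance at least $\gamma$ from $S$. Return $S$.
\end{enumerate}

\begin{lemma}\label{lem:basic}
If $\gamma\le\ell^*_s/(10g)$, the basic algorithm does not abort. Whenever it does not abort, it returns a fair set with at most $R$ elements and diversity at least $\gamma$. It makes $O(r^3m^{w/g}n)$ queries.
\end{lemma}

\begin{proof}
Suppose $\gamma\le\ell^*_s/(10g)$, and let $O$ attain $\ell^*_s$. The homes of its anchored elements are pairwise at distance at least $(10g-4)\gamma$. So they are distinct, and Step~4 finds diversity at least $(10g-4)\gamma/(2g-1)\ge5\gamma$.

Now suppose the algorithm does not abort. Each addition to $C_j$ increases $\sum_i\min(k_i,|C_j\cap\cU_i|)$ by at least $k/\rho$. This sum is at most $k$, so $|C_j|\le\rho$. Each element of $F$ accounts for at most $\rho$ elements of $S$. Thus Step~5 calls for at most $\rho+s\rho=R$ elements in total.

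We check that its choices are possible. The elements of $P$ are at least $2\gamma$ apart, so each element of $A$ is at distance less than $\gamma$ from at most one of them. As $|A|\le s$, one of the $s+1$ disjoint sets $C_j$ qualifies. If $u\in F\setminus A$ has a part $T$, then $|Z_T|=R$, since otherwise $u$ would be anchored. Before each addition $|S|<R$, and each element of $S$ excludes at most one element of $Z_T$. So a choice remains. Finally, $\diver(A)\ge5\gamma-4\gamma=\gamma$, and hence $\diver(S)\ge\gamma$.

For fairness, consider a group $i$ whose quota $C_j$ does not meet. Each $u\in F\cap\cU_i$ is either in $A$ or has a $j$-part $T$ containing $i$. In the second case it causes a new element of $Z_T\subseteq\cU_i$ to be added. Thus $|S\cap\cU_i|\ge|F\cap\cU_i|\ge k_i$.

Step~1 uses at most $Rn$ queries. Every element has at most $R$ parts, so Step~3 uses at most $R^2n$. There are at most $m^w$ non-empty sets of at most $w$ groups, and hence at most $\min(n,2Rm^w)$ homes. Step~4 therefore uses $O(s^2Rm^{w/g}n)$ queries. Step~5 uses $O(R^3)$.
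\end{proof}

\head{Final algorithm.}
It remains to search for a suitable target $\gamma$.

\begin{theorem}\label{thm:upper}
Let $1\le s<r\le k$ and $g\ge1$ be integers. For \fplus, we can find a fair set with at most $r$ elements and diversity at least $\ell^*_s/(20g)$, using $\poly(k)\cdot m^{16s^2k/(gr^2)}\cdot n$ distance queries.
\end{theorem}

\begin{proof}
Apply the second part of Theorem~\ref{thm:same} with its parameter set to $m$. With $O(s^3n)$ queries, it gives a solution of diversity $\delta$, where $\delta\le\ell^*_s\le10m\delta$. If $\delta=\infty$, return this solution. Otherwise run the basic algorithm with $\gamma=2^j\delta/(10g)$ for all integers $0\le j\le\log_2(10m)$, and keep the best output. One of these targets lies between $\ell^*_s/(20g)$ and $\ell^*_s/(10g)$. Lemma~\ref{lem:basic} now gives the result, because $\rho\ge r/(4s)$ implies $w\le1+16s^2k/r^2$.
\end{proof}

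For unit quotas and $s=7$, take $8\le r\le m$, $\alpha\ge20$, and $g=\lfloor\alpha/20\rfloor$. Ratio $1/\alpha$ then costs $\poly(m)\,2^{O(m\log m/(\alpha r^2))}$ queries per element. The exponent is within a factor of $O(\log m)$ of the one in Theorem~\ref{thm:trade}.

\subsection{Fair-and-Diverse Selection: Unlimited Output Size}

Our lower bounds need the restriction on the output size. Without it, ratio $\frac13$ is possible with $O(mk)$ queries per element.

\head{Algorithm and intuition.}
We keep a set $P$ of \emph{landmarks}, whose distances to all elements are known. They provide the lower bound
\[
d_P(u,v)=\max_{z\in P}|d(u,z)-d(v,z)|\le d(u,v).
\]
We also keep a set $I$ of groups that lie close to the landmarks. For these groups $d_P$ is a good estimate, and we serve the other groups greedily. If a greedy choice is poor, an entire group is close to the selected elements and can join $I$.

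Start with $P=I=\emptyset$, write $\cU_I=\bigcup_{i\in I}\cU_i$, and repeat the following round.
\begin{enumerate}
\item Choose a fair set $F$ with $|F|\le k$ that maximizes the diversity of $A=F\cap\cU_I$ under $d_P$.
\item Set $S=A$. For each $i\notin I$, while $|S\cap\cU_i|<k_i$, add the element of $\cU_i\setminus S$ farthest from $S$. Add the elements of $S$ to $P$.
\item If $\diver(S)=\diver(A)$, return the best set $S$ found in any round. Otherwise take a closest pair of $S$. Its later element was added in Step~2 for some group $i$. Add $i$ to $I$.
\end{enumerate}

\begin{theorem}\label{thm:three}
\fplus\ has a $\frac13$-approximation with $O(mkn)$ distance queries. For both problems and any $s\le k$, a solution with at most $s$ elements and diversity at least $\ell^*_s/3$ can be found with $O(s2^mn)$ queries.
\end{theorem}

\begin{proof}
Every $S$ is fair, since $A$ meets the quotas in $I$. There are at most $m+1$ rounds, and each adds at most $2k$ landmarks. This gives the query bound.

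Let $\delta$ be the best diversity found so far. We claim that $d(u,P)\le\delta$ for all $u\in\cU_I$. When $i$ joins $I$, the element added for it was at distance $\diver(S)\le\delta$ from the elements selected before it. It was the farthest element of $\cU_i$ at that time, so the claim holds for $\cU_i$. It remains true as $P$ and $\delta$ grow.

Consider the last round, and let $O$ be optimal with $|O|\le k$. For distinct $u,v\in O\cap\cU_I$, take a landmark $z$ from an earlier round with $d(u,z)\le\delta$. Then $d_P(u,v)\ge d(v,z)-d(u,z)\ge\ell^*-2\delta$. By the choice of $F$,
\[
\delta\ge\diver(S)=\diver(A)\ge\ell^*-2\delta .
\]
Hence $\delta\ge\ell^*/3$.

For the second claim, let $I$ be a set of types. In Step~1, let $F$ range over solutions with at most $s$ elements. In Step~2, add as many elements of each type outside $I$ as $F$ contains. Then $S$ is a solution of the same size as $F$. The analysis is unchanged, with at most $2^m+1$ rounds of $s$ landmarks each.
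\end{proof}

The second claim shows that, for constant $r$, the coefficient $2^{\Omega(m)}$ in Theorem~\ref{thm:five} has the right form. The ratio $\frac13$ cannot be improved with $o(n^2)$ queries, by the standard hidden-pair argument (compare~\cite{Indyk}). Take two disjoint groups of size $n/2$ with quota $1$, and the shortest-path metric of the complete bipartite graph between them with one random edge deleted. The deletion changes a single distance, from $1$ to $3$, and a better approximation must find that pair.

\section{Related Work}

Wang et al.~\cite{Wang} obtain ratio $(1-\epsilon)/5$ for disjoint groups with lower and upper quotas, in time exponential in the solution size. Adriaens and Tatti~\cite{AT} improve the polynomial-time ratio when few representatives are needed. Fairness can also be relaxed: for sufficiently large quotas, LP rounding meets a $1-\epsilon$ fraction of each quota with a constant ratio~\cite{AMMM,MTW}. Faster algorithms with relaxed fairness are known for Euclidean data~\cite{AMMM,Kurkure}. Our lower bounds require every quota to be met and use general metrics, so they do not apply in those settings.

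Distance queries were studied as a resource for metric problems by Indyk~\cite{Indyk}. Andoni et al.~\cite{APSZ} recently used graphs of large girth in an oracle lower bound for constructing spanners. In our problem the output has only a few elements, and it is the quotas that force an algorithm to inspect the graph.

\section{Summary and Future Directions}

For overlapping groups with exact quotas, the ratio $\frac15$ of \fgmm\ is optimal in time $\poly(k)\,n+f(k)$. With lower quotas, an algorithm can reduce its number of queries by returning more elements. For unit quotas and a seven-element optimum, the quantity $m/(\alpha r^2)$ governs this exchange. Several questions remain.

\head{Improved bounds.}
The exponents in Theorems~\ref{thm:trade} and~\ref{thm:upper} differ by a factor of $\log m$. For constant $r$, Theorem~\ref{thm:same} removes this factor. We do not know whether it is needed when $r$ grows.

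\head{Two attributes.}
Theorem~\ref{thm:attr} needs three attributes. Can one beat $\frac15$ in time $O(kn)+f(k)$ with two attributes and exact quotas?

\head{Polynomial time.}
Query lower bounds cannot exceed $\binom n2$. Our results therefore do not decide the question of~\cite{MMM} whether a polynomial-time $\frac12$-approximation exists for any number of disjoint groups.

\end{document}
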